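# Sparse multidimensional scaling of curved data using a fixed number of landmark points

Claude

*Autonomous unpublished manuscript*

**Running title:** Landmark scaling under a lower curvature bound.

**Abstract:** Landmark MDS recovers a $k$-dimensional Euclidean configuration from $k+1$ rows of its distance matrix. We study the corresponding number for curved data. The data are $N$ independent points, drawn with density bounded above and below from a $k$-dimensional space of diameter at most 1. The space is either a closed manifold with Ricci curvature bounded below or an Alexandrov space with curvature bounded below. For $k\ge3$ we give an algorithm which reads $k(k+1)/2$ random rows, with entrywise error at most $\delta$, and runs in time $O(N)$. It estimates every entry of the matrix with expected error $O(N^{-\alpha}+\delta^\alpha)$, for a small $\alpha>0$ depending only on $k$. The constant depends only on $k$ and the stated bounds, and not on smoothness or injectivity radius. With fewer random rows, no method satisfies such a bound over these spaces for any $\alpha>0$. For $k=2$ our algorithm uses four rows, and at least three are necessary.

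**Keywords:** landmarks, distance matrices, manifold learning, Ricci curvature, eikonal equation

## 1 Introduction

Many methods of data analysis begin with the matrix of distances between $N$ objects. When $N$ is large, or a single comparison is expensive, it matters how little of this matrix one can afford to read.

De Silva and Tenenbaum [1] answered this question for Euclidean data. Their Landmark MDS (LMDS) reads the rows belonging to $n$ landmark points and places the other points by linear triangulation. In dimension $k$, it suffices to take $n=k+1$. The cost is linear in $N$ and the output is stable under noise.

The application which motivated LMDS, however, was Isomap [2], where distances are geodesic and may be far from Euclidean. An example in [1, Section 4.3] shows that LMDS can then disagree badly with classical MDS. This leaves open whether the missing distances are absent from the landmark rows, or merely inaccessible to linear triangulation.

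We show that, under a lower curvature bound, the distances are present and can be extracted in linear time. The class of spaces is defined in Section 2. It also involves bounds on the diameter and the sampling density, and it allows corners, cone points and arbitrarily small injectivity radius. On this class, for $k\ge3$, the number of random landmarks needed for a polynomial error bound is exactly

$$q=k(k+1)/2 .$$

The same rows then give an asymptotically optimal solution to the classical MDS problem for the whole data set.

The closest earlier work concerns travel time data. Fefferman, Ivanov, Lassas, Lu and Narayanan [3] reconstruct a closed manifold from distances to an $\varepsilon$-net of an open subset. Their number of landmarks grows as the error decreases, and they require two-sided sectional curvature bounds and a lower bound on the injectivity radius. It is also well known that $q$ suitable distance functions determine a metric tensor *locally*, through the eikonal equation [4, 5]. The difficulty is to use one set of $q$ landmarks everywhere, with no scale at which the space is known to look flat. Our main tool is an estimate for the volume of approximate bisectors (Theorem 4), which needs only the lower curvature bound.

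Section 2 gives the algorithm and states the results, and Section 3 gives examples. The proofs are in Section 4. Section 5 discusses related work and limitations.

## 2 Eikonal landmark scaling

Fix $k\ge2$ and $\Lambda\ge1$. Let $\mathcal M(k,\Lambda)$ consist of the compact metric spaces $(X,d)$ of diameter at most 1, with a probability measure $\mu$, such that:

- $X$ is either a closed connected Riemannian $k$-manifold with $\mathrm{Ric}\ge-\Lambda$, or a $k$-dimensional Alexandrov space of curvature $\ge-\Lambda$, possibly with boundary.
- $\Lambda^{-1}\mathrm{vol}\le\mu\le\Lambda\,\mathrm{vol}$, where vol is $k$-dimensional Hausdorff measure. In particular $\mathrm{vol}\,X\ge\Lambda^{-1}$.

The data $x_1,\dots,x_N$ are independent samples from $\mu$. The landmarks are $\ell_j=x_j$ for $j\le n$. Write

$$\Phi(x)=\big(d(x,\ell_1),\dots,d(x,\ell_n)\big).$$

This map is 1-Lipschitz for the norm $\|\cdot\|_\infty$. We observe columns $z_a\in[0,1]^n$ with $\|z_a-\Phi(x_a)\|_\infty\le\delta$. The errors may be random and may depend on the sample in any way.

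The algorithm knows $k$ and $\delta$, but not $X$, $\mu$ or $\Lambda$. It has four steps:

1. Select a small working set, and join working points whose columns are close.
2. Fit a $k$-plane to the columns near each working point.
3. Give that plane the metric in which each landmark distance has unit gradient. This assigns lengths to the edges.
4. Estimate large distances by cheapest flows which are forced to spread out.

Its parameters are

$$r=\max(\sqrt{2\delta},N^{-\beta}),\qquad \theta=r^{1/(16(k+1)^2)},\qquad s=r/\theta,\qquad \sigma=\theta^{1/(2k+2)},\tag{1}$$

where $\beta=\beta(k,n)>0$ is chosen in Section 2.5. If $r>1/8$, or there are too few data for Step 1, the algorithm returns zero.

### 2.1 Step 1: The working set

Take the first $m=\lceil r^{-2k-1}\rceil$ data points which are not landmarks. Two working points $a,b$ are *neighbours* if $\|z_a-z_b\|_\infty\le r$. Each is its own neighbour.

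### 2.2 Step 2: Tangent planes

Fix a working point $a$ and consider the vectors $z_b-z_a$, where $b$ is a neighbour. Choose $k$ of them greedily, each as far as possible from the span of those already chosen. This is Gram–Schmidt with pivoting, much as in FastMap [6].

Let $U$ be an $n\times k$ matrix with orthonormal columns whose range contains the chosen vectors. Write its rows as $u_1^T,\dots,u_n^T$.

### 2.3 Step 3: Local distances

Find a least squares solution, among symmetric $k\times k$ matrices $G$, of the eikonal equations

$$u_j^TGu_j=1,\qquad j=1,\dots,n.\tag{2}$$

This linear system has $q$ unknowns. For each neighbour $b$, put $y=U^T(z_b-z_a)$ and

$$w(a,b)=\min\big\{(y^TG^{-1}y)^{1/2},\,2s\big\}.$$

If $G$ is not positive definite, put $w(a,b)=0$.

### 2.4 Step 4: Global distances

Let $\hat z_a$ be the column $z_a$ rounded to the grid $\sigma\mathbb Z^n$, and let $J=\lceil2/r\rceil$. Given any two data points $a,b$, call a random sequence $(a_0,\dots,a_J)$ of working points *admissible* if:

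- consecutive terms are neighbours;
- $\|z_{a_0}-\hat z_a\|_\infty\le3\sigma$ and $\|z_{a_J}-\hat z_b\|_\infty\le3\sigma$;
- each $a_i$ takes any given value with probability at most $\sigma^{-2k-1}/m$.

The output $\hat D_{ab}$ is the least expected value of $\sum_iw(a_{i-1},a_i)$ over admissible sequences, truncated at 1. It is zero if none exists. This is a minimum cost flow problem on $J+1$ copies of the working set, with vertex capacities.

*Remark.* Step 3 can fail near singularities and cut loci, and wherever (2) degenerates. An ordinary shortest path would seek out these errors. The capacity constraint ensures that only their average matters. It is a discrete counterpart of the segment inequality of Cheeger and Colding [7].

### 2.5 Accuracy and computational complexity

We count arithmetic operations, including roots and rounding. The value $\hat D_{ab}$ depends on $a,b$ only through two grid points, so we tabulate it for all pairs of grid points. A strongly polynomial flow algorithm [8] builds the table in $r^{-O(1)}$ operations, with exponent depending on $k,n$. Choose $\beta$ so small that this cost, and $m$, are $O(\sqrt N)$. Rounding the columns costs $O(nN)$, after which each entry is available in constant time.

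**Theorem 1.** *Let $k\ge2$ and $n\ge\max(q,k+2)$. There are constants $\alpha=\alpha(k,n)>0$ and $C=C(k,n,\Lambda)$ such that, for every space in $\mathcal M(k,\Lambda)$ and all $a,b$,*

$$\mathbb E\,\big|\hat D_{ab}-d(x_a,x_b)\big|\le C(N^{-\alpha}+\delta^\alpha).\tag{3}$$

*If also $n\ge2k+1$, the same bound holds for $\mathbb E\max_{a,b}|\hat D_{ab}-d(x_a,x_b)|$.*

Thus $n=q$ gives (3) when $k\ge3$, and bounds the maximum error when $k\ge4$. The next theorem shows that this number cannot be reduced.

**Theorem 2.** *Let $k\ge2$ and $n<q$, and let $\Lambda$ be sufficiently large in terms of $k$. For every $\alpha>0$ there are $c,\delta_0>0$ with the following property. Given $0<\delta<\delta_0$, $N\ge n+2$ and any estimator based on the $n$ landmark rows, there is a space in $\mathcal M(k,\Lambda)$, and a rule producing errors of size at most $\delta$, for which*

$$\mathbb E\,\big|\hat D_{n+1,n+2}-d(x_{n+1},x_{n+2})\big|\ge c\,\delta^\alpha .$$

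*The space can be taken to be a convex ball with a real-analytic metric.*

These theorems are proved in Section 4. To relate them to classical MDS, let $B_N=-\frac12H_N\Delta_NH_N$, where $\Delta_N$ holds the true squared distances and $H_N$ is the mean-centering matrix. Classical MDS in $\mathbb R^p$ minimises $\|Y^TY-B_N\|_F$ over $p\times N$ matrices $Y$.

**Corollary 3.** *In the situation of Theorem 1, let $\hat Y$ be the classical MDS embedding of $(\hat D+\hat D^T)/2$. Then*

$$\frac1N\,\mathbb E\Big[\|\hat Y^T\hat Y-B_N\|_F-\min_Y\|Y^TY-B_N\|_F\Big]\le C(N^{-\alpha}+\delta^\alpha)^{1/2}.$$

*Proof.* Let $\hat B_N$ be the inner-product matrix of the symmetrised estimate. Since $\hat Y$ is optimal for $\hat B_N$, the bracket is at most $2\|\hat B_N-B_N\|_F$. True and estimated distances lie in $[0,1]$, so $\|\hat B_N-B_N\|_F^2\le\sum_{a,b}|\hat D_{ab}-d(x_a,x_b)|$. Apply (3) and Jensen's inequality. □

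The matrix $\hat D$ is constant on blocks indexed by grid points. Computing $\hat Y$ therefore needs only an eigenvalue problem of the size of the grid.

## 3 Examples

### 3.1 Example: singular and nearly singular spaces

After rescaling, every closed connected Riemannian manifold of dimension $k\ge2$ belongs to some $\mathcal M(k,\Lambda)$. So do convex bodies, surfaces of convex polyhedra, and quotients of closed manifolds by compact groups of isometries [9], when they have dimension $k$. Such quotients arise when objects are compared up to rotation or relabelling, as in spaces of shapes.

Theorem 1 is uniform within the class. If the corners of a cube are rounded off at smaller and smaller scales, the curvature of its surface becomes unbounded, but the constant in (3) stays fixed.

### 3.2 Example: two discs joined at a point

Some geometric hypothesis is needed. Join two equal flat discs at their centres and sample uniformly. With probability $2^{-n}$, all landmarks fall in the first disc. The column of a point in the second disc then records only its distance to the centre. Angles in that disc are lost, so for fixed $n$ the expected error cannot tend to zero.

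## 4 Analysis

We prove Theorem 1 in three parts. First, random landmarks rarely give similar columns to distant points. Second, near a typical point the landmark distances are almost linear. Third, these facts make the edge lengths accurate on average, which is all that Step 4 requires. We then construct the counterexample of Theorem 2.

Until Section 4.5, constants $c,C>0$ and implied constants depend only on $k,n,\Lambda$. Integrals over $X$ are with respect to vol, and $d_p=d(p,\cdot)$. We use four standard comparison facts.

**(F1)** $ct^k\le\mathrm{vol}\,B(x,t)\le Ct^k$ for all $x$ and $0<t\le1$.

**(F2)** For each $p$, almost every $y$ is joined to $p$ by a unique shortest path. For $0<t\le1$, let $\pi_t(y)$ be the point of this path at distance $t\,d(p,y)$ from $p$. Then $(\pi_t)_*\mathrm{vol}\le t^{-k}e^{C(1-t)}\mathrm{vol}$.

**(F3)** At almost every $x$ the tangent space is $\mathbb R^k$. The map $\log_x$, defined almost everywhere and satisfying $|\log_xy|=d(x,y)$, sends vol to at most $C$ times Lebesgue measure.

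**(F4)** Lipschitz functions have gradients almost everywhere, and $|\nabla d_p|=1$ almost everywhere. For every $p$ and every Lipschitz $P\ge0$,

$$\int\big(\langle\nabla P,\nabla d_p\rangle+P\,m_p\big)\ge0,\qquad m_p=\frac{k-1}{d_p}+C_0,\tag{4}$$

where $C_0=C_0(k,\Lambda)\ge0$.

For manifolds these are forms of the Bishop–Gromov and Laplacian comparison theorems [10]. For Alexandrov spaces, see [9, 11] for (F1) and (F3), and [11, 12] for (F2). Inequality (4) is the Laplacian comparison of [13], which applies by [14, 15].

### 4.1 Approximate bisectors

A landmark fails to distinguish $x$ from $y$ when it lies near their bisector. The following bound has the same order as in a Euclidean ball. It holds for every pair of points, however close together or singular.

**Theorem 4.** *For all $x\ne y$ in $X$ and all $\tau>0$,*

$$\mathrm{vol}\{\ell:|d(x,\ell)-d(y,\ell)|\le\tau\}\le C\,\frac{\tau}{d(x,y)} .$$

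*Proof.* Put $\rho=d(x,y)$. We may assume $\tau\le\rho/4$. Let $u=d_x+d_y$ and $f=d_x-d_y$, so that $\rho\le u\le2$. Both distance functions have unit gradient, and hence

$$\langle\nabla u,\nabla f\rangle=0,\qquad|\nabla u|^2+|\nabla f|^2=4 .\tag{5}$$

Choose a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $[-\tau,\tau]$ and supported in $[-2\tau,2\tau]$. Its primitive $\Theta(t)=\int_{-\infty}^t\varphi$ takes values in $[0,4\tau]$.

We first bound the energy

$$E=\int\varphi(f)\,|\nabla f|^2u^{-k}.$$

Apply (4) at $y$ with $P=\Theta(f)u^{-k}$, apply it at $x$ with $P=(4\tau-\Theta(f))u^{-k}$, and add. Since

$$\langle\nabla f,\nabla d_x\rangle=-\langle\nabla f,\nabla d_y\rangle=\tfrac12|\nabla f|^2,$$

the derivatives of $\Theta(f)$ contribute $-E$. The derivatives of $u^{-k}$ contribute nonpositive terms, because $\langle\nabla u,\nabla d_x\rangle=\langle\nabla u,\nabla d_y\rangle\ge0$. Therefore

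$$E\le4\tau\int u^{-k}(m_x+m_y)\le C\tau/\rho .\tag{6}$$

For the last inequality, use $u^{-k}m_x\le C\max(d_x,\rho)^{-k}/d_x$ and sum over dyadic shells by (F1). The term with $m_y$ is the same.

Next we bound the volume by the energy. Put

$$\psi(u)=(u^2-4\tau^2)^{-(k-1)/2}e^{-(C_0+1)u}.$$

Apply (4) at both $x$ and $y$ with $P=\varphi(f)\psi(u)$, and add. By (5), the derivative of $\varphi$ drops out:

$$0\le\int\varphi(f)\Big[\psi'(u)\big(4-|\nabla f|^2\big)+\psi(u)(m_x+m_y)\Big].$$

Wherever $\varphi(f)\neq0$,

$$m_x+m_y=\frac{4(k-1)u}{u^2-f^2}+2C_0\le\frac{4(k-1)u}{u^2-4\tau^2}+2C_0 ,$$

and so $4\psi'+\psi\,(m_x+m_y)\le-4\psi$. On $[\rho,2]$ we have $\psi\ge c$ and $|\psi'|\le Cu^{-k}$. It follows that

$$c\int\varphi(f)\le\int\varphi(f)\,|\psi'(u)|\,|\nabla f|^2\le CE,$$

and (6) completes the proof. □

Define the uncertainty in the position of $x$ at resolution $\tau$ by

$$\omega_\tau(x)=\sup\{d(x,y):\|\Phi(y)-\Phi(x)\|_\infty\le\tau\}.$$

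We bound it by a covering argument of the kind used for random embeddings [16, 17].

**Corollary 5.** *Let $n\ge k+2$ and $0<\tau\le1$. For each fixed $x$ and all $t>0$,*

$$\mathbb P\big(\omega_\tau(x)>t\big)\le C(\tau/t)^2,\qquad \mathbb E\,\omega_\tau(x)\le C\tau .\tag{7}$$

*If $n\ge2k+1$, then $\mathbb E\sup_x\omega_\tau(x)\le C\tau^{1/(k+2)}$.*

*Proof.* Let $\rho\ge\tau$. By (F1), the shell $\rho<d_x\le2\rho$ contains a $\tau$-net of at most $C(\rho/\tau)^k$ points. If some $y$ in the shell has $\|\Phi(y)-\Phi(x)\|_\infty\le\tau$, then some net point satisfies this with $2\tau$. For a given net point the probability is at most $(C\tau/\rho)^n$, by Theorem 4 and independence. Summing over $\rho=t,2t,4t,\dots$ gives

$$\mathbb P(\omega_\tau(x)>t)\le C(\tau/t)^{n-k}\qquad(t\ge\tau),$$

which implies (7).

If $\omega_\tau(x)>t\ge2\tau$, then $\omega_{2\tau}>t/2$ at a point of a fixed $\tau$-net of $X$. For $n\ge2k+1$, a union bound gives $\mathbb P(\sup\omega_\tau>t)\le C\tau t^{-k-1}$. Take $t=2\tau^{1/(k+2)}$ and use $\omega_\tau\le1$. □

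### 4.2 Distance functions are linear on average

Let $\xi(x,\ell)=-\log_x\ell/|\log_x\ell|$, the gradient of $d_\ell$ at $x$. The remainder in the first-order expansion of $d_\ell$ is

$$R(x,y,\ell)=d(y,\ell)-d(x,\ell)-\langle\xi(x,\ell),\log_xy\rangle .$$

For manifolds, the next lemma is a quantitative form of Colding's integral Toponogov theorem [18], and we follow his use of the geodesic flow.

**Lemma 6.** *For every $\ell$ and $0<t\le1$,*

$$\iint_{d(x,y)\le t}|R(x,y,\ell)|\le Ct^{k+3/2}.$$

*Proof.* Suppose first that $X$ is a closed manifold. Put $F=d_\ell$, and smooth it by the heat flow to obtain $\tilde F=e^{t^2\Delta}F$. Inequality (4) gives $\Delta d_x^2\le C$ as distributions, so $(e^{t^2\Delta}d_x^2)(x)\le Ct^2$. As $F$ is 1-Lipschitz, $\|F-\tilde F\|_\infty\le Ct$. Applying (4) at $\ell$ with $P=\|F-\tilde F\|_\infty-(F-\tilde F)$ gives

$$\int\langle\nabla F,\nabla(F-\tilde F)\rangle\le Ct .$$

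In an eigenfunction expansion the left side is $\sum\lambda(1-e^{-\lambda t^2})F_\lambda^2$. For $z\ge0$, both $(1-e^{-z})^2$ and $ze^{-2z}$ are at most $1-e^{-z}$. Hence

$$\|\nabla(F-\tilde F)\|_2^2\le Ct,\qquad\|\Delta\tilde F\|_2^2\le C/t .$$

Bochner's formula now gives $\|\mathrm{Hess}\,\tilde F\|_2^2\le\|\Delta\tilde F\|_2^2+\Lambda\|\nabla\tilde F\|_2^2\le C/t$.

On the unit tangent bundle put $g(x,v)=\langle\nabla F(x),v\rangle$, and let $\phi_\tau$ be the geodesic flow. This flow preserves Liouville measure. Comparing $F$ with $\tilde F$, we get for $\tau\le t$

$$\|g\circ\phi_\tau-g\|_2\le C\|\nabla(F-\tilde F)\|_2+Ct\|\mathrm{Hess}\,\tilde F\|_2\le C\sqrt t .$$

For almost every $(x,v)$, and $\rho$ less than the cut time,

$$R(x,\exp_x\rho v,\ell)=\int_0^\rho(g\circ\phi_\tau-g)(x,v)\,d\tau .$$

Integrate in polar coordinates, whose Jacobian is at most $C\rho^{k-1}$. This gives the bound.

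Now let $X$ be an Alexandrov space, and put $\eta=\sqrt t/2$. Use (F2) with $p=\ell$. The complement of the image of $\pi_{1-\eta}$ has volume at most $C\eta$, and for $x$ in this complement we use $|R|\le2t$.

For the other $x$, the shortest path from $\ell$ extends beyond $x$ to a point $\ell'$ with $d(x,\ell')\ge\eta\,d(x,\ell)$. Write $v=\log_xy$. Hinge comparison [9] gives

$$d(y,\ell)\le d(x,\ell)+\langle\xi,v\rangle+\frac{Ct^2}{d(x,\ell)},\qquad d(y,\ell')\le d(x,\ell')-\langle\xi,v\rangle+\frac{Ct^2}{d(x,\ell')}.$$

Since $d(y,\ell)+d(y,\ell')\ge d(x,\ell)+d(x,\ell')$, we obtain $|R|\le Ct^2/(\eta\,d(x,\ell))$. The function $1/d_\ell$ has bounded integral, so the double integral is at most $Ct^k(\eta t+t^2/\eta)\le Ct^{k+3/2}$. □

### 4.3 The local distances

We may assume that $r$ is smaller than any required constant, since otherwise Theorem 1 holds by enlarging $C$. From now on we use only that the measurement errors are at most $r^2$.

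Let $\mathcal D$ be the event that every ball of radius $r^2$ contains at least $cmr^{2k}$ working points. For small $c$, Chernoff's inequality and a union bound over an $r^2/2$-net give

$$\mathbb P(\mathcal D^c)\le Cr^{-2k}e^{-c/r}\le Cr .\tag{8}$$

For a working point $a$, let $e(a)$ be the maximum of $|w(a,b)-d(x_a,x_b)|$ over its neighbours $b$.

**Proposition 7.** *If $n\ge\max(q,k+2)$, then $\mathbb E[e(a)\mathbf 1_{\mathcal D}]\le C\theta r$.*

*Proof.* Write $x=x_a$ and $\xi_j=\xi(x,\ell_j)$. Let $L$ be the $n\times k$ matrix with rows $\xi_j^T$, and put $\varepsilon=\theta^{6k+6}r$. Call $a$ *good* if the following conditions hold:

(i) $\omega_{2r}(x)\le s$;

(ii) $\max_j|\xi_j^TQ\xi_j|\ge\theta^4\|Q\|_F$ for every symmetric $Q$;

(iii) $\sum_j\int_{B(x,2s)}|R(x,\cdot,\ell_j)|\le\varepsilon^{k+1}$.

*Bad points contribute little.* Each condition fails with probability at most $C\theta^2$. For (i) this is (7). For (iii), Lemma 6 and Markov's inequality bound the probability by

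$$Cs^{k+3/2}\varepsilon^{-k-1}=Cs^{1/2}\theta^{-(6k+7)(k+1)}\le C\theta^2,$$

using (1).

For (ii), fix $Q$ with $\|Q\|_F=1$. Integrating first along an eigenvector of largest absolute eigenvalue shows that $\{|v|\le1:|v^TQv|\le\eta\}$ has Lebesgue measure at most $C\sqrt\eta$. By (F3), therefore,

$$\mathbb P\big(|\xi_j^TQ\xi_j|\le\eta\mid x\big)\le C\sqrt\eta .$$

Consider the tensors $\xi_j\xi_j^T$ with $j\le q$. Condition on all but one, and take $Q$ orthogonal to those. Except with probability $C\theta^2$, each tensor is at distance at least $q\theta^4$ from the span of the others. They then form a basis whose dual vectors have norm at most $1/(q\theta^4)$, which gives (ii).

We always have $e(a)\le2s+\omega_{2r}(x)$. By (7), the bad event thus contributes at most

$$Cs\theta^2+\mathbb E\big[\omega_{2r}(x)\mathbf 1_{\omega_{2r}(x)>s}\big]\le Cs\theta^2+Cr^2/s\le C\theta r .$$

It remains to show that $e(a)\le C\theta r$ when $a$ is good and $\mathcal D$ holds.

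*The columns are nearly planar.* Call $y\in B(x,2s)$ *linear* if $\sum_j|R(x,y,\ell_j)|\le C_1\varepsilon$. By (iii), the other points have volume at most $\varepsilon^k/C_1$. For large $C_1$, (F1) shows that every point of $B(x,s)$ is within $\varepsilon$ of a linear point. All neighbours of $a$ lie in $B(x,s)$ by (i), and $r^2\le\varepsilon$. So each neighbour $b$ has a vector $v_b\in\mathbb R^k$ with

$$z_b-z_a=Lv_b+O(\varepsilon),\qquad|v_b|=d(x_a,x_b)+O(\varepsilon).\tag{9}$$

Any $k+1$ of the vectors $z_b-z_a$ therefore span a volume of at most $C\varepsilon r^k$. Continue Step 2 for one more round. The successive distances in that step are nonincreasing, and their product is such a volume. Hence every $z_b-z_a$ lies within $C(\varepsilon r^k)^{1/(k+1)}=C\theta^6r$ of the range of $U$.

*The fitted plane is accurate.* Let $\mathcal V$ consist of the vectors $\log_xy$ for linear points $y\in B(x,r/2)$. These points have volume at least $cr^k$. By (F3), $\mathcal V$ is not within $c_1r$ of any hyperplane through the origin, for small $c_1$. Thus the closed convex hull of $\pm\mathcal V$ contains the ball of radius $c_1r$.

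On $\mathcal D$, each such $y$ is within $r^2$ of a working point, which is a neighbour of $a$. So $L\mathcal V$ lies within $C\theta^6r$ of the range of $U$. Putting $W=U^TL$, we conclude that

$$\|L-UW\|\le C\theta^6 .\tag{10}$$

Condition (ii) with $Q=vv^T$ gives $|Lv|\ge\theta^2|v|$. Hence $W$ is invertible and $\|W^{-1}\|\le2\theta^{-2}$.

*The fitted metric is accurate.* Write $G=W(I+Q)W^T$ and $\hat\xi_j=W^Tu_j$. By (10), $\hat\xi_j=\xi_j+O(\theta^6)$. The residuals in (2) are

$$|\hat\xi_j|^2-1+\hat\xi_j^TQ\hat\xi_j .$$

They are $O(\theta^6)$ at $Q=0$, and hence at the least squares solution. By (ii), that solution satisfies $(\theta^4-C\theta^6)\|Q\|_F\le C\theta^6$. So $\|Q\|_F\le C\theta^2$ and $G$ is positive definite.

Finally, (9) gives $W^{-1}y=v_b+O(\theta^{-2}\varepsilon)$ for $y=U^T(z_b-z_a)$. Therefore

$$(y^TG^{-1}y)^{1/2}=d(x_a,x_b)+O(\theta^2s+\theta^{-2}\varepsilon)=d(x_a,x_b)+O(\theta r).$$

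This is less than $2s$, so the truncation in Step 3 is inactive. □

### 4.4 The global distances

*Proof of Theorem 1.* Put

$$\mathcal E=J\sigma^{-2k-1}\frac1m\sum_ae(a),$$

the sum being over working points. By the capacity constraint, the expected $w$-length of any admissible sequence differs from its expected true length by at most $\mathcal E$. Proposition 7 and (1) give

$$\mathbb E[\mathcal E\mathbf 1_{\mathcal D}]\le C\theta\sigma^{-2k-1}=C\sigma .\tag{11}$$

Fix a sample in $\mathcal D$ and two data points $a,b$. We construct an admissible sequence. Choose $Y$ uniformly, with respect to vol, in $B(x_a,\sigma)$. Apply (F2) with $p=x_b$, and let $Y_i=\pi_{t_i}(Y)$, where $t_i$ decreases from 1 to $\sigma$ in $J$ equal steps. Each $Y_i$ has density at most $C\sigma^{-2k}$, and $d(Y_{i-1},Y_i)\le r/2$.

Choose $a_i$ uniformly among the working points within $r^2$ of $Y_i$. A given working point is chosen with probability at most

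$$\frac{C\sigma^{-2k}r^{2k}}{cmr^{2k}}\le\frac{\sigma^{-2k-1}}m .$$

Consecutive columns differ by at most $r/2+4r^2\le r$. The end columns are within $2\sigma+3r^2\le3\sigma$ of $\hat z_a$ and $\hat z_b$. So the sequence is admissible, and its true length is at most $d(x_a,x_b)+\sigma+2Jr^2$.

Conversely, every admissible sequence starts within $\omega_{5\sigma}(x_a)$ of $x_a$ and ends within $\omega_{5\sigma}(x_b)$ of $x_b$. The triangle inequality bounds its true length from below. Thus on $\mathcal D$, simultaneously for all $a,b$,

$$|\hat D_{ab}-d(x_a,x_b)|\le\mathcal E+C\sigma+\omega_{5\sigma}(x_a)+\omega_{5\sigma}(x_b).$$

Off $\mathcal D$ the error is at most 1. A landmark has $\omega_{5\sigma}\le5\sigma$, and every other data point is independent of the landmarks. By (8), (11) and Corollary 5, each entry has expected error at most $C\sigma$. When $n\ge2k+1$, the expected maximum error is at most $C\sigma^{1/(k+2)}$. Since $\sigma$ is a fixed positive power of $r$, the theorem follows. □

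*Remark.* Theorem 1 extends to measured Gromov–Hausdorff limits of spaces in $\mathcal M(k,\Lambda)$, which include noncollapsed Ricci limit spaces. For fixed $N$, couple a sample from the limit with one from an approximating space, so that all distances agree to within $r^2/2$ with probability tending to 1. The discrepancy can be treated as measurement error, because $\delta\le r^2/2$.

### 4.5 A counterexample with fewer landmarks

When $n<q$, the eikonal equations leave one component of the metric free. This alone does not prove Theorem 2. The free component depends on the landmarks, whereas the space must be fixed before they are drawn. We therefore use a random metric built in layers, with each layer concealing the adjustment required by the earlier ones.

*Proof of Theorem 2.* Fix an integer $M$ with $2/(M+2)\le\alpha$. Constants now depend on $k$ and $M$. Let $\Omega\subset\mathbb R^k$ be the closed ball of radius $1/4$, with $\mu$ the normalised Lebesgue measure. If $n<q-1$, supplement the landmarks by independent auxiliary points to obtain $\ell_1,\dots,\ell_{q-1}$.

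Let $V_i$ be the space of symmetric $k\times k$ matrices of polynomials, up to a degree chosen below. For $h\in V_1\times\dots\times V_M$ put

$$A_h(x)=I+\sum_{i=1}^Mt^ih_i(x).$$

Let $d_h$ be the distance of the Riemannian metric $A_h^{-1}$ on the ball of radius 2. For bounded $h$, this metric tends smoothly to the Euclidean one as $t\to0$. So for small $t$, the ball $\Omega$ is convex, $(\Omega,d_h,\mu)\in\mathcal M(k,\Lambda)$, and $d_h(x,y)^2$ is smooth in $(x,y,t,h)$ for $|x|,|y|\le1$.

*Expansion of the distances.* The function $S=\frac12d_h(\ell,\cdot)^2$ satisfies $\nabla S^TA_h\nabla S=2S$, and it vanishes at $\ell$ together with its gradient. Let $S_i$ be its Taylor coefficients in $t$. Then $S_0=\frac12|x-\ell|^2$, and for $i\ge1$, with $h_0=I$,

$$2\big((x-\ell)\cdot\nabla-1\big)S_i=-\sum_{\substack{i_1+i_2+i_3=i\\ i_1,i_3<i}}\nabla S_{i_1}^Th_{i_2}\nabla S_{i_3}.$$

The operator on the left is invertible on polynomials in $x-\ell$ without constant or linear terms, and it preserves degree. Its smooth kernel consists of linear functions of $x-\ell$. By induction, $S_i$ is a polynomial depending only on $\ell,h_1,\dots,h_i$, with degree bounded in terms of $V_1,\dots,V_i$.

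*An invisible perturbation.* Let $p_j=\nabla\frac12d_h(\ell_j,\cdot)^2$. Symmetric matrices form a $q$-dimensional inner product space. Let $H(x)$ be the cross product, in that space, of the $q-1$ matrices $p_jp_j^T$. Then

$$p_j^THp_j=0,\qquad j=1,\dots,q-1.\tag{12}$$

The Taylor coefficient $H_i$ of $H$ in $t$ is a polynomial in $x$. It depends only on the landmarks and $h_1,\dots,h_i$, and its degree is bounded in terms of $V_1,\dots,V_i$. We may therefore choose the spaces successively so that always $H_{i-1}\in V_i$.

Given the landmarks, define

$$(Th)_i=h_i+tH_{i-1}.$$

This map is triangular with unit diagonal, so it preserves Lebesgue measure. It moves bounded $h$ by $O(t)$, and

$$A_{Th}=A_h+t^2H+O(t^{M+2}).$$

By (12), the gradient of $d_h(\ell_j,\cdot)$ has norm $1+O(t^{M+2})$ in the new metric, throughout the unit ball away from $\ell_j$. For $x\in\Omega$ it follows that

$$|d_{Th}(\ell_j,x)-d_h(\ell_j,x)|\le C_2t^{M+2}.\tag{13}$$

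One inequality comes from integrating along the new geodesic. For the other, follow the new gradient downwards from $x$ to $\ell_j$. This curve stays in a sublevel set contained in the unit ball.

For a general pair $x,y\in\Omega$, the first variation of length gives

$$d_{Th}(x,y)-d_h(x,y)=-\frac{t^2}2\,\Gamma+O(t^3),\qquad\Gamma=\int_{[x,y]}v^TH_0v,\tag{14}$$

where $v$ is the unit direction of the segment. The matrices $(x-\ell_j)(x-\ell_j)^T$ are generically independent, so $H_0$ is generically nonzero. Hence $\mathbb E|\Gamma|>0$ when the landmarks, $x$ and $y$ are drawn independently from $\mu$.

*The error of an estimator.* Choose $t$ with $C_2t^{M+2}=\delta$. Draw $h$ uniformly from the unit cube $K$ of coefficients, independently of the sample, and take $d_h$ as the true metric. Report the landmark rows of $d_h$ or of $d_{Th}$, with equal probability. By (13) the errors are at most $\delta$.

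Condition on the sample, the auxiliary points and any randomness in the estimator. Let $Z(h)$ be its answer when shown the rows of $d_h$, and evaluate all distances at $(x_{n+1},x_{n+2})$. The mean error is

$$\frac12\int_K|Z(h)-d_h|\,dh+\frac12\int_K|Z(Th)-d_h|\,dh\ \ge\ \frac12\int_{K\cap T^{-1}K}|d_{Th}-d_h|\,dh .$$

Here we substituted $Th$ for $h$ in the first integral and used the triangle inequality. The set $K\cap T^{-1}K$ has measure $1-O(t)$. Removing the conditioning and using (14), the mean error is at least $ct^2\ge c'\delta^\alpha$ for small $\delta$. Some fixed $h$ has at least this expected error. □

## 5 Discussion

### 5.1 Nyström method

LMDS is a form of Nyström approximation, and there are versions of that method for indefinite matrices [19, 20]. All produce a matrix of rank at most $n$. On a flat torus the squared-distance kernel has infinite rank, so with $n$ fixed they cannot recover it. Theorem 1 escapes this limit by using the *shape* of the set of columns, which becomes better known as $N$ grows.

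### 5.2 Travel time data

Katsuda, Kurylev and Lassas [21] obtained Hölder stability from increasingly dense receivers on the boundary of a manifold. The theorem of [3] recovers distances to order $\varepsilon^{1/8}$ from errors of size $\varepsilon$, under the hypotheses recalled in Section 1. It allows deterministic samples and has a much better exponent than ours. Our landmarks too may be confined to a set $O$ of positive measure, since conditioning on that event multiplies (3) by at most $\mu(O)^{-n}$.

Ilmavirta et al. [22] prove Lipschitz stability for length spaces on which the landmark map is locally isometric. A finite landmark set cannot have this property on a manifold of dimension at least two.

### 5.3 Random distance matrices

Gromov's reconstruction theorem [23] says that a metric measure space is determined by the law of the distance matrix of an infinite random sample. On our class, a fixed finite number of rows already determines that matrix. Apply Theorem 1 with $\delta=0$ and $N=2^i$. The expected errors are summable, so every entry is almost surely a limit of functions of the first $\max(q,k+2)$ rows.

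### 5.4 Limitations

The exponent $\alpha$ is very small, and we make no claim that the algorithm is practical with the parameters (1). For $k=2$, we have not decided whether (3) can be attained with three landmarks. The examples in Theorem 2 have boundary, so we have not proved that lower bound for closed manifolds alone. Finally, our proof of Theorem 1 needs the lower bound on volume.

## Conclusion

For Euclidean data, $k+1$ rows of the distance matrix determine the others stably and in linear time. For noncollapsed data of dimension $k\ge3$, with bounded diameter and curvature bounded below, $k(k+1)/2$ random rows determine them in linear time with polynomially small error. No smaller number of random rows does so over the whole class.
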